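# Efficient dimension reduction for normal predictors in proportional dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the effective dimension reduction space when the number $p$ of predictors and the sample size $n$ satisfy $p/n\to\gamma\in(0,1)$. The predictors are centered normal with unknown covariance, and the dimension of the space is fixed and known. The link is arbitrary, provided the indices and the response have finite mutual information. For each link and all but countably many $\gamma$, we find the exact limit of the minimax risk. It is given by a fixed point equation for a conditional covariance matrix, and it is attained by a single estimator that does not use the link.

## 1 Introduction

Suppose that a response $Y$ depends on a predictor $X\in\mathbb R^p$ through the model of Li (1991),
$$Y=\phi(B^\top X,\epsilon),\tag{1}$$
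where $B$ is a $p\times K$ matrix, $\phi$ is unknown and $\epsilon$ is independent of $X$. This model is a classical answer to the curse of dimensionality. Once the effective dimension reduction (e.d.r.) space $\mathcal S=\operatorname{span}B$ is found, only a regression in dimension $K$ remains.

Sliced inverse regression (SIR) recovers $\mathcal S$ from $\operatorname{Cov}(\mathbb E[X|Y])$, or equivalently from $\mathbb E[\operatorname{Cov}(X|Y)]$. Loubes, Marteau, Solís & Da Veiga (2011) estimate this matrix efficiently, and Ma & Zhu (2013) estimate $\mathcal S$ itself efficiently. Both keep $p$ fixed, although the method is meant for large $p$.

When $p$ is proportional to $n$, SIR is inconsistent (Lin, Zhao & Liu, 2018). The minimax rates of Lin et al. (2021) and Huang, Tian & Lin (2023) are then of order one, so they do not say how much of $\mathcal S$ can be recovered. Exact results in this regime are of two kinds. Barbier et al. (2019), Aubin et al. (2018) and Troiani et al. (2024) compute Bayes errors or algorithmic thresholds when the link, the covariance and a prior on $B$ are known. Bean et al. (2013) and Taheri et al. (2020) optimize over convex M-estimators with one index and a known link. Sawaya et al. (2024) estimate an unknown monotone link, without an efficiency bound.

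In this paper we solve the efficiency problem for (1) when $X$ is centered normal with unknown covariance, $K$ is fixed and known, and $p/n\to\gamma\in(0,1)$. Let $Z$ be the standardized index and $\xi$ an independent $N(0,I_K)$ vector. The answer involves
$$C(R)=\mathbb E\big[\operatorname{Cov}(Z\mid Y,\,R^{1/2}Z+\xi)\big],\qquad R\succeq0,$$
whose value at $R=0$ is the conditional covariance matrix used by SIR. Assume that $Z$ and $Y$ have finite mutual information. For all but countably many $\gamma$, the minimax risk for the sum of the squared sines of the principal angles tends to $\operatorname{tr}(I+R_*)^{-1}$. Here $R_*$ is the solution, selected by a variational principle, of
$$R=(1-\gamma)\big(C(R)^{-1}-I\big).\tag{2}$$

The lower bound applies to all estimators, including those that know the link. One estimator that ignores the link attains it. When $R_*$ is the smallest solution of (2), polynomially many operations suffice. If $\operatorname{Cov}(\mathbb E[Z|Y])$ is nonsingular, finely sliced SIR is efficient only when a transformation of $Y$ reduces (1) to a normal linear model. For $K=1$ and binary $Y$, equation (2) is equivalent to the one that Taheri et al. (2020) found for convex losses.

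Several ideas in the proofs come from elsewhere. The passage from an unknown covariance to a random subspace appears in Davis, Díaz & Wang (2021). We add linear measurements one at a time, as do Reeves & Pfister (2019), and identify the limit through a Hamilton–Jacobi equation, following Mourrat (2020). The chain rule argument for adaptation is that of Yang & Barron (1999). The use of the triangular group goes back to Hunt and Stein and to Giri, Kiefer & Stein (1963).

Section 2 turns the problem into the estimation of a projector. Section 3 contains the assumptions and the main results. Section 4 computes the information carried by the predictors. The proofs are in Section 5 and the technical lemmas in Section 6.

## 2 Methodology

Let $X\sim N(0,\Sigma)$ and normalize $B^\top\Sigma B=I$, so that $Z=B^\top X\sim N(0,I_K)$. We call the law of $(Z,Y)$ the *link*. An estimator is a $K$-dimensional subspace $\hat{\mathcal S}$, possibly randomized. Let $\alpha_1\le\dots\le\alpha_K$ be its principal angles with $\mathcal S$ for the inner product $u^\top\Sigma v$. Their cosines are the canonical correlations between the estimated and the true indices. The loss is
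$$\ell(\hat{\mathcal S})=\sum_{i=1}^K\sin^2\alpha_i .$$

Let $\mathbf X,\mathbf Z,\mathbf Y$ have the $n$ independent copies of $X,Z,Y$ as rows. Write $P_z$ for the orthogonal projector on the column space of $z$, and $P=P_{\mathbf Z}$. The column space $\mathcal E$ of $\mathbf X$ contains the columns of $\mathbf Z$. Each vector orthogonal to $\mathcal E$ is therefore a linear constraint on the unobserved indices. Put $m=n-p$ and $\delta=1-\gamma$.

**Proposition 1 (Reduction to linear constraints).** *Let $K$ be fixed and $p/n\to\gamma\in(0,1)$.*

*(i) From $\mathcal E$ and independent randomness one can generate a basis $a_1,\dots,a_m$ of $\mathcal E^\perp$ whose elements are, given $(\mathbf Z,\mathbf Y)$, independent $N(0,I_n-P)$.*

*(ii) Let $U\subset\mathcal E$ be a $K$-dimensional subspace depending only on $(\mathcal E,\mathbf Y)$ and independent randomness. Let $q_1\ge\dots\ge q_K$ be the squared cosines of its principal angles with $\operatorname{span}\mathbf Z$. For $\hat{\mathcal S}=\{b:\mathbf Xb\in U\}$, the law of the $\alpha_i$ does not depend on $(\Sigma,B)$, and*
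$$\sin^2\alpha_i=\frac{1-q_i}{1-\gamma q_i}+o_P(1).$$

Set $\mathcal F_j=\sigma(\mathbf Y,a_1,\dots,a_j)$ and $\Pi_j=\mathbb E[P\mid\mathcal F_j]$. Then
$$\operatorname{Cov}(a_{j+1}\mid\mathcal F_j)=I-\Pi_j .$$
So we must again estimate a conditional covariance matrix, namely that of the next constraint. Candidates for this matrix can be compared on a few held-out constraints, and the comparison does not involve the link.

## 3 Main Results

### 3.1 Hypothesis and Assumptions

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\|\cdot\|$ for the operator norm, and $\mathsf I$ for mutual information. The letter $c$ denotes constants that do not depend on $n$.

**Assumption 1.** $X\sim N(0,\Sigma)$ with $\Sigma$ nonsingular and unknown, $K$ is fixed and known, and $p/n\to\gamma\in(0,1)$.

**Assumption 2.** The link does not depend on $n$, $Y$ takes values in a Euclidean space, and $\mathsf I(Z;Y)<\infty$.

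For $0<t<1$ and $R\succeq 0$, define
$$J(R)=\mathsf I(Z;R^{1/2}Z+\xi\mid Y),\qquad \Phi_t(R)=\frac t2\log\det\Big(I+\frac Rt\Big)-J(R),\qquad F(t)=\max_{R\succeq0}\Phi_t(R).$$
Section 4 shows that the maximum is attained and that $F$ is convex.

**Assumption 3.** $F$ is differentiable at $\delta=1-\gamma$.

Assumption 2 requires no smoothness and no coverage condition. It holds for every response with finitely many values. It also holds for $Y=g(Z)+\epsilon$ when $Y$ has finite variance and $\epsilon$ has finite differential entropy.

Assumption 3 excludes at most countably many $\gamma$ for each link. Under it, $\Phi_\delta$ has a unique maximizer $R_*$ (Proposition 2), which solves (2). Let $r_1\ge\dots\ge r_K$ be its eigenvalues.

### 3.2 Efficient Estimation of $\mathcal S$

The dyadic partition of order $k$ of $\mathbb R^d$ consists of the dyadic cubes of side $2^{-k}$ in $[-k,k)^d$ and one outer cell. List as $g_1,g_2,\dots$ the positive rational-valued functions of $(z,y)$ that are constant on the products of cells of two such partitions. With $\mathcal E_j=\{a_1,\dots,a_j\}^\perp$, put
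$$\Pi_{l,j}=\frac{\int_{\mathcal E_j^K}P_z\,w(z)\,dz}{\int_{\mathcal E_j^K}w(z)\,dz},\qquad w(z)=\det(z^\top z)^{j/2}\,e^{-|z|^2/2}\prod_{i=1}^n g_l(z_i,Y_i).$$
This is what $\Pi_j$ would be if $Z$ given $Y=y$ had density proportional to $g_l(z,y)e^{-|z|^2/2}$. Indeed, Lebesgue measure on $(\mathbb R^n)^K$ is proportional to the average of the measures $\det(z^\top z)^{j/2}dz$ on $\mathcal V^K$ over uniform subspaces $\mathcal V$ of codimension $j$ (Schneider & Weil, 2008, Theorem 7.2.1).

Let $k=\lfloor\sqrt n\rfloor$. Among the candidates $\Pi_{l,j}$ with $l\le n$ and $j\le m-k$, let $\hat\Pi$ minimize
$$|\Pi|^2-2\operatorname{tr}\Pi+\frac2k\sum_{i=m-k+1}^m a_i^\top\Pi a_i .\tag{3}$$
Let $U\subset\mathcal E$ be spanned by $K$ leading eigenvectors of $P_{\mathcal E}\hat\Pi P_{\mathcal E}$. Our estimator is $\hat{\mathcal S}_n=\{b:\mathbf Xb\in U\}$. It uses only the data and $K$.

**Theorem 1.** *Under Assumptions 1–3, the angles of $\hat{\mathcal S}_n$ satisfy $\sin^2\alpha_i\to1/(1+r_i)$ in probability, and*
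$$\lim_{n\to\infty}\ \sup_{\Sigma,B}\ \mathbb E\,\ell(\hat{\mathcal S}_n)=\operatorname{tr}(I+R_*)^{-1}.$$

The convergence holds for each fixed link; uniformity over links is not claimed. The next theorem shows that $\hat{\mathcal S}_n$ is efficient.

**Theorem 2 (Minimax bound).** *Under Assumptions 1–3,*
$$\liminf_{n\to\infty}\ \inf_{\hat{\mathcal S}}\ \sup_{\Sigma,B}\ \mathbb E\,\ell(\hat{\mathcal S})\ \ge\ \operatorname{tr}(I+R_*)^{-1},$$
*where the infimum is over all estimators, which may depend on the link.*

We can now measure what is lost by using only the first inverse moment. Let $\Lambda=\operatorname{Cov}(\mathbb E[Z|Y])=I-C(0)$, and put $R_{\rm SIR}(\Lambda)=\frac{1-\gamma}{\gamma}\Lambda(I-\Lambda)^{-1}$.

**Corollary 1.** *Let Assumptions 1–3 hold and let $\Lambda$ be nonsingular.*

*(i) Fix finitely many slices whose sliced matrix $\Lambda'\preceq\Lambda$ is nonsingular. The risk of SIR, computed with the known zero mean, tends to $\operatorname{tr}(I+R_{\rm SIR}(\Lambda'))^{-1}$.*

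*(ii) We have $R_*\succeq R_{\rm SIR}(\Lambda)$, with equality if and only if $Z-\mathbb E[Z|Y]$ is normal and independent of $Y$.*

In the case of equality, $\mathbb E[Z|Y]$ is a sufficient transformation of $Y$. By Cramér's decomposition theorem it is jointly normal with $Z$, so the model is a normal linear one.

We make no claim on the cost of computing $\hat{\mathcal S}_n$. Under one further condition, its integrals can be replaced by an iteration.

**Theorem 3.** *There is an estimator that does not use the link and needs polynomially many operations on real numbers, with the following property. It satisfies the conclusion of Theorem 1 whenever Assumptions 1–3 hold and $R_*$ is the smallest solution of (2). This is the case, in particular, when (2) has only one solution.*

## 4 The information carried by the predictors

For $0\preceq Q\prec I$ and $R\succeq0$, let
$$H(Q)=-\tfrac12\log\det(I-Q)-\tfrac12\operatorname{tr}Q,\qquad H^*(R)=\tfrac12\operatorname{tr}R-\tfrac12\log\det(I+R),$$
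and set $H(Q)=\infty$ if $Q$ has eigenvalue $1$. These functions are increasing, strictly convex, and conjugate for the pairing $\frac12\langle R,Q\rangle$. Conjugate points are related by $R=2\nabla H(Q)=Q(I-Q)^{-1}$. Define also
$$\psi(R)=\tfrac12\operatorname{tr}R-J(R)=H^*(R)+\mathsf I(Y;R^{1/2}Z+\xi),\qquad \psi^*(Q)=\sup_{R\succeq0}\{\tfrac12\langle R,Q\rangle-\psi(R)\}.$$
By Lemma 1, $\psi$ is convex with $2\nabla\psi=I-C$. Its second expression gives
$$\psi^*\ge H-\mathsf I(Z;Y).\tag{4}$$

We have $\Phi_t(R)=\psi(R)-tH^*(R/t)$. Maximizing $\frac12\langle R,Q\rangle-\psi^*(Q)-tH^*(R/t)$ in the two possible orders yields
$$F(t)=\max_{0\preceq Q\prec I}\{tH(Q)-\psi^*(Q)\}.\tag{5}$$
The maximum exists by (4), and $F$ is convex. The maximizers of the two problems correspond through $R=tQ(I-Q)^{-1}$. If $R$ maximizes $\Phi_t$, then $(R,I-C(R))$ is a joint maximizer, which gives (2) for $t=\delta$.

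For $\theta\in[\frac12,1]$, a *$\theta$-constraint* is a vector $a$ which, given $\mathbf Z$, has law $N(0,I-\theta P)$ and is independent of the other observations. If $a$ is a $1$-constraint and $g$ is an independent standard normal vector, then $\sqrt\theta\,a+\sqrt{1-\theta}\,g$ is a $\theta$-constraint. We extend $(a_j)$ to an infinite sequence of $1$-constraints.

For a $\sigma$-field $\mathcal F$ and a new $\theta$-constraint $a$, put
$$\Pi(\mathcal F)=\mathbb E[P\mid\mathcal F],\qquad d_\theta(\mathcal F)=\mathbb E\,\mathrm{KL}\big(\operatorname{law}(a\mid\mathcal F)\,\|\,N(0,I_n)\big).$$
By convexity and data processing, $d_\theta(\mathcal F)$ increases with $\mathcal F$ and with $\theta$.

**Theorem 4.** *Under Assumptions 1 and 2, $n^{-1}\mathsf I(\mathcal E;\mathbf Y)\to F(\delta)$. Moreover, $n^{-1}\sum_{i<j}d_1(\mathcal F_i)\to F(t)$ whenever $j/n\to t\in(0,1)$.*

Since the summands increase, it follows that
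$$F'_-(t)\le\liminf d_1(\mathcal F_j)\le\limsup d_1(\mathcal F_j)\le F'_+(t)\qquad\text{if } j/n\to t.\tag{6}$$

**Proposition 2.** *Under Assumptions 1–3, (5) has a unique maximizer $Q_*$ at $t=\delta$. For every $\varepsilon>0$ there are random $n\times K$ matrices $M$ and a matrix $Q$ with $|Q-Q_*|\le\varepsilon$ such that*
$$\limsup\mathbb E|\Pi_m-MM^\top/n|^2\le\varepsilon,\qquad M^\top M/n\xrightarrow{P}Q,\qquad \mathbf Z^\top M/n\xrightarrow{P}Q .$$

## 5 Proofs

The proofs of Theorem 4 and Proposition 2 do not use Theorems 1–3.

**Proof of Proposition 1.** An invertible linear change of the predictors affects neither $\mathcal E$ nor the angles. So take $\Sigma=I$ and $\mathbf X=(\mathbf Z,G)$, with $G$ standard normal and independent of $(\mathbf Z,\mathbf Y)$.

(i) Given $(\mathbf Z,\mathbf Y)$, a uniform orthonormal basis $O$ of $\mathcal E^\perp$ is a uniform $m$-frame in $\mathbf Z^\perp$. Let $S$ be an independent $m\times m$ Wishart matrix with $n-K$ degrees of freedom. By the polar decomposition of a normal matrix, the columns of $OS^{1/2}$ have the required law.

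(ii) Choose an orthonormal basis $(u_i)$ of $U$ such that the $Pu_i$ are orthogonal with $|Pu_i|^2=q_i$. Solve $\mathbf Zb_i'+Gb_i''=\sqrt n\,u_i$. Write $(I-P)G=O'S'^{1/2}$ in polar form. Given $\mathbf Z$, the Wishart matrix $S'$, the matrix $PG$ and the pair $(O',U)$ are independent.

We have $b_i''=\sqrt n\,S'^{-1/2}O'^\top u_i$. The compression of $S'^{-1}$ to a fixed $K$-dimensional space is inverse Wishart with $n-p+K$ degrees of freedom. Hence the Gram matrix of the $b_i''$ is $\operatorname{diag}((1-q_i)/\delta)+o_P(1)$.

Next, $b_i'=(\mathbf Z^\top\mathbf Z)^{-1}\mathbf Z^\top(\sqrt n\,u_i-Gb_i'')$, and the term in $b''_i$ is $O_P(n^{-1/2})$. So the Gram matrix of the $b_i'$ is $\operatorname{diag}(q_i)+o_P(1)$. The squared sines are therefore $(1-q_i)/(1-q_i+\delta q_i)+o_P(1)$. ∎

**Proof of Theorem 1.** *One candidate is close to $\Pi_m$.* Fix a small $\varepsilon>0$, and take $g_l$ from Lemma 3(ii) with $\eta=\varepsilon^2$. Compare the true law of $(\mathbf Y,a_1,\dots,a_m)$ with its law when $Z$ given $Y$ follows $g_l$. By data processing, their divergence is at most $n\varepsilon^2$.

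By the chain rule, some $j\in[m-2\varepsilon n,m-\varepsilon n]$ has an expected divergence at most $2\varepsilon$ between the two conditional laws of $a_{j+1}$ given $\mathcal F_j$. Lemma 2 gives
$$\mathbb E|\Pi_{l,j}-\Pi_m|^2\le c\varepsilon+c\big(d_1(\mathcal F_m)-d_1(\mathcal F_j)\big).$$
By (6) and Assumption 3, the upper limit of the right side tends to $0$ with $\varepsilon$. Thus $\min_{l,j}\mathbb E|\Pi_{l,j}-\Pi_m|^2\to0$.

*The selection succeeds.* Given $\mathbf Z$ and $\mathcal F_{m-k}$, criterion (3) has mean $|\Pi-P|^2-K$. There are at most $n^2$ candidates, all of bounded norm. By Bernstein's inequality for normal quadratic forms, the expected maximal deviation from the mean is $O(\sqrt{\log n/k})$.

For every $\mathcal F_m$-measurable $\Pi$,
$$\mathbb E|\Pi-P|^2=\mathbb E|\Pi-\Pi_m|^2+\mathbb E|\Pi_m-P|^2.\tag{7}$$
Hence $\mathbb E|\hat\Pi-\Pi_m|^2\to0$. The same holds for $\tilde\Pi=P_{\mathcal E}\hat\Pi P_{\mathcal E}$, because $\Pi_m=P_{\mathcal E}\Pi_mP_{\mathcal E}$.

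*The angles.* Take $M$ from Proposition 2. Since $MM^\top$ has rank at most $K$, Weyl's inequality gives $\|(I-P_U)M\|^2/n\le2\|\tilde\Pi-MM^\top/n\|$. Moreover,
$$\mathbf Z^\top P_U\mathbf Z\succeq \mathbf Z^\top P_UM+M^\top P_U\mathbf Z-M^\top M .$$
As $\varepsilon$ is arbitrary in Proposition 2, we obtain $\mathbf Z^\top P_U\mathbf Z/n\succeq Q_*-o_P(1)I$. Since $R_*=\delta Q_*(I-Q_*)^{-1}$, Proposition 1 yields $\sin^2\alpha_i\le(1+r_i)^{-1}+o_P(1)$.

The risk of $\hat{\mathcal S}_n$ does not depend on $(\Sigma,B)$. Theorem 2 therefore forces asymptotic equality for each $i$. ∎

**Proof of Theorem 2.** Let an estimator have maximal risk $\rho_n$. We use it to predict indices whose responses have been erased, and bound the quality of any such prediction.

*Erased responses.* Fix $\varepsilon,s\in(0,1)$. Draw $N=\lceil(n+n^{2/3})/(1-\varepsilon)\rceil$ observations, and erase each response independently with probability $\varepsilon$. The subscript $0$ will denote the erased rows.

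With probability tending to one, at least $n$ responses remain. Apply the estimator to the first $n$ complete rows, and let $P_0$ project on $\mathbf X_0\hat{\mathcal S}$. Otherwise set $P_0=0$. Given the complete rows, the population regression of $Z$ on the estimated indices explains a total variance $K-\ell$, and its residual is independent of them. Hence, for all $(\Sigma,B)$,
$$\mathbb E|P_0\mathbf Z_0|^2\ge\varepsilon N(K-\rho_n)-o(N).\tag{8}$$

*The prior.* Let $\Sigma=D^\top D$ and $B=D^{-1}\tilde B$, where $D$ is upper triangular with positive diagonal and $\tilde B$ has the law of Lemma 6. The $N\times p$ design is then $OTD$, where $OT$ is the QR decomposition of a standard normal matrix. Also $\mathbf Z=OT\tilde B$.

The triangular group is solvable, hence amenable. So it carries a sequence of laws for $D$ along which the total variation distance between $TD$ and $D$ tends to $0$ for every fixed $T$ (Bondar & Milnes, 1981). For fixed $N$ we may therefore compute $P_0$ from $OD$ instead of $OTD$, with an arbitrarily small error in (8). Then $P_0$ is measurable for the $\sigma$-field $\mathcal T$ generated by $O$, the partly erased responses $\mathbf Y^0$, and independent randomness.

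*Prediction and information.* For $0\le\sigma\le s$, let $W_\sigma=\sqrt\sigma\,\mathbf Z_0+\Xi$ with $\Xi$ standard normal. Put $i(\sigma)=\mathsf I(\mathbf Z_0;W_\sigma\mid\mathcal T)$. Let $M_\sigma$ and $\Gamma_\sigma$ be the mean and covariance of $\mathbf Z_0$ given $(\mathcal T,W_\sigma)$. Lemma 1 gives
$$2i'(\sigma)=\varepsilon NK-\mathbb E|M_\sigma|^2,\qquad\int_0^s\mathbb E|\Gamma_\sigma|^2d\sigma\le NK.$$
Also $\mathbb E|P_0\mathbf Z_0|^2\le\mathbb E|M_\sigma|^2+K\,\mathbb E|\Gamma_\sigma|$. Averaging over $\sigma\in[0,s]$ and using (8),
$$\rho_n\ge\frac{2\,i(s)}{s\,\varepsilon N}-o(1).\tag{9}$$

*Evaluation of $i(s)$.* Let $\mathbf Y^s=(\mathbf Y^0,W_s)$, and let $\mathcal E$ be the column space of $O$. By the chain rule,
$$i(s)=\frac{\varepsilon NK}2\log(1+s)-\big[\mathsf I(\mathcal E;\mathbf Y^s)-\mathsf I(\mathcal E;\mathbf Y^0)\big]-\mathsf I(O;W_s\mid\mathcal E,\mathbf Y^0).$$
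The last term is at most $\mathsf I(O;\mathbf Z\mid\mathcal E)$, which is $o(N)$ by Lemma 6.

Both $\mathbf Y^s$ and $\mathbf Y^0$ come from links satisfying Assumption 2. With $t=1-\gamma(1-\varepsilon)$, Theorem 4 shows that $\mathsf I(\mathcal E;\mathbf Y^s)/N$ tends to the maximum of
$$\frac t2\log\det\Big(I+\frac Rt\Big)-(1-\varepsilon)J(R)-\frac\varepsilon2\log\det\Big(I+\frac R{1+s}\Big).$$
Let $R'$ be a maximizer. Using $R'$ as a trial value in the problem with $s=0$, we get
$$\liminf\frac{i(s)}{\varepsilon N}\ge\frac12\log\det\big(I+s(I+R')^{-1}\big).$$

As $\varepsilon\to0$, the objective tends locally uniformly to $\Phi_\delta$. Its maximizers stay bounded, because $J(R)\ge\frac12\log\det(I+R)-\mathsf I(Z;Y)$. Thus $R'\to R_*$. Insert this in (9) and let $s\to0$. ∎

**Proof of Corollary 1.** (i) Let $V$ have the normalized slice indicators as columns. Then $\mathbf Z^\top V/\sqrt n\to L$ with $LL^\top=\Lambda'$. The SIR variates are the vectors $P_{\mathcal E}Vv$, where $v$ runs over $K$ leading eigenvectors of $V^\top P_{\mathcal E}V$.

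Given $(\mathbf Z,\mathbf Y)$, the matrix $P_{\mathcal E}-P$ is a uniform projector of rank $p-K$ in $\mathbf Z^\perp$. Hence, in probability,
$$V^\top PV\to L^\top L,\qquad V^\top(P_{\mathcal E}-P)V\to\gamma(I-L^\top L).$$
It follows that $q_i\to\lambda_i/(\lambda_i+\gamma(1-\lambda_i))$, where the $\lambda_i$ are the eigenvalues of $\Lambda'$. Apply Proposition 1.

(ii) Predicting $Z-\mathbb E[Z|Y]$ linearly gives $C(R)\preceq(C(0)^{-1}+R)^{-1}$. With (2), this yields $R_*/\delta\succeq C(0)^{-1}-I+R_*$, which is the stated inequality.

If equality holds, then $R_*$ is nonsingular and the linear predictor equals $\mathbb E[Z\mid Y,W]$, where $W=R_*^{1/2}Z+\xi$. The score of $W$ given $Y$ is $R_*^{1/2}\mathbb E[Z\mid Y,W]-W$. It is thus affine in $W$ with constant slope. So $W$, and hence $Z$, is normal given $Y$ with constant covariance. Conversely, in that case $C(R)=(C(0)^{-1}+R)^{-1}$, and $R_{\rm SIR}(\Lambda)$ is the only solution of (2). ∎

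**Proof of Theorem 3.** Let $A$ have rows $a_j/\sqrt n$ for $j\le m-k$. Starting from $W^0=0$ and $v^{-1}=0$, consider recursions of finite length
$$x^t=\eta_t(W^t,\mathbf Y)+\tau\,\Xi^t,\qquad v^t=Ax^t+v^{t-1}D_t,\qquad W^{t+1}=\tfrac{m-k}n\,x^t-A^\top v^t .$$
Here the $\Xi^t$ are independent standard normal matrices, and $\tau>0$ and the $K\times K$ matrices $D_t$ are rational. The map $\eta_t$ acts on rows. On each cell of a dyadic partition of the response space, it is a trigonometric polynomial with rational coefficients and frequencies.

List these recursions, with repetitions if needed, so that the $l$-th costs $O(ln^2)$ operations. For $l\le n$, its last iterate $x$ gives the candidate $xx^\top/n$, which we replace by $0$ if its norm exceeds $K+1$. Select a candidate by (3) and proceed as for $\hat{\mathcal S}_n$.

By Proposition 2, $\mathbb E|\Pi_m-P|^2\to K-\operatorname{tr}Q_*^2$. In view of (7) and the proof of Theorem 1, it suffices to find fixed recursions whose limiting error is arbitrarily close to this value.

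We use state evolution (Bayati & Montanari, 2011; Javanmard & Montanari, 2013) in the following form. Let $G$ have independent $N(0,1/n)$ entries, $n$ columns and $\delta n+o(n)$ rows. Let $e^t$ be obtained by applying a smooth Lipschitz map $e_t$ to the rows of $w^t$ and of i.i.d. sub-Gaussian side data independent of $G$. Set
$$v^t=Ge^t-v^{t-1}E_t,\qquad w^{t+1}=G^\top v^t-\delta e^t,$$
where $E_t$ is the transpose of the limiting mean Jacobian of $e_t$ in $w$. Suppose the limiting Gram matrix of the $e^t$ is nonsingular. Then the joint empirical law of the side data and $w^{t+1}$ converges in probability, together with its second moments. In the limit, $w^{t+1}$ is $N(0,\delta\,\mathbb Ee_te_t^\top)$ and independent of the side data.

In our case $A=G(I-P)$, and the side data are $\mathbf Z$, the slices of $\mathbf Y$ and the $\Xi^t$. Apply the statement with
$$e^t=x^t-\mathbf ZL_t,\qquad W^{t+1}=\delta\,\mathbf ZL_t-w^{t+1},\qquad L_t=\lim\mathbf Z^\top x^t/n .$$
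The terms $\tau\Xi^t$ ensure nonsingularity. Both $Pe^t$ and $Pw^{t+1}$ are $o_P(\sqrt n)$. So these iterates satisfy our recursion with $D_t=-E_t$, up to errors $o_P(\sqrt n)$. Since $\|A\|=O_P(1)$, the recursion is Lipschitz in such errors and in the $D_t$. Rational $D_t$ therefore reproduce the same limits to any accuracy.

Suppose the limit of $W^t$ is equivalent to an observation $R_t^{1/2}Z+\xi$, and that $x^t$ is the conditional mean of $Z$. Then $L_t$ and the second moment of $x^t$ both equal $Q_t=I-C(R_t)$. The limit of $W^{t+1}$ is $\delta Q_tZ+N(0,\delta Q_t(I-Q_t))$, so
$$R_{t+1}=\delta\big(C(R_t)^{-1}-I\big),\qquad R_0=0.$$
This map is continuous and increasing. Hence $R_t$ increases to the smallest solution of (2), and $Q_t\to Q_*$.

Our maps $\eta_t$ are Lipschitz and dense in $L^2$. Choosing them backwards from the last step $t$, and then $\tau$ small, we approximate these ideal limits as closely as we wish. The limiting error is then close to $K-\operatorname{tr}Q_t^2$. ∎

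**Proof of Theorem 4.** Since $\gamma$ is arbitrary, we may take $j=m$. Let $A^\theta$ have $m$ $\theta$-constraints as rows. By the chain rule, the sum of the successive values of $d_\theta$ equals
$$\mathsf I(A^\theta;\mathbf Y)+\mathrm{KL}\big(\operatorname{law}A^\theta\,\|\,N(0,I)\big).$$
The last term is largest at $\theta=1$. There, by rotation invariance, it is the divergence between the $m\times m$ Wishart laws with $n-K$ and $n$ degrees of freedom. By Bartlett's decomposition this is a sum of $m$ divergences between $\chi^2$ laws, each $O(1/n)$. Also $\mathsf I(A^1;\mathbf Y)=\mathsf I(\mathcal E;\mathbf Y)$. So the two assertions are equivalent.

For a regular link, in the sense of Lemma 3, Lemma 4 with $h=0$ gives
$$\mathsf I(A^\theta;\mathbf Y)/n\to\max_Q\{\delta H(\theta Q)-\psi^*(Q)\}\qquad(\theta<1).$$
This limit increases to $F(\delta)$ as $\theta\uparrow1$, and Lemma 5 concludes. For a general link, replace $Y$ by the response $Y'$ of Lemma 3(i). This changes $\mathsf I(\mathcal E;\mathbf Y)/n$, $\psi$, $\psi^*$ and $F$ by at most $\eta$, which is arbitrary. ∎

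**Proof of Proposition 2.** Every maximizer $Q$ in (5) at $t=\delta$ gives a supporting line of $F$, so it satisfies $H(Q)=F'(\delta)$. Let $Q_1$ be any maximizer and put $R_1=2\delta\nabla H(Q_1)$.

*An auxiliary experiment.* For small $s>0$, take $Y'$ from Lemma 3(i) with $\eta=s^2$, and let $\theta=1-s^2$. Choose $h\succ0$ with $|h-sR_1|\le s^2$ at which the function $u(\delta,\cdot)$ of Lemma 4 for $Y'$ is differentiable. Let $W,\mathcal G_m,M,Q$ be as in that lemma, with the $\theta$-constraints obtained by adding noise to $a_1,\dots,a_m$.

By (4), $Q$ stays in a compact subset of $\{Q\prec I\}$ as $s\to0$. Comparing it with $Q_1$ gives
$$\delta H(Q)-\psi^*(Q)+\tfrac s2\langle R_1,Q-Q_1\rangle\ge F(\delta)-O(s^2).$$
So every limit point $Q_0$ is a maximizer in (5), and $\langle\nabla H(Q_1),Q_0-Q_1\rangle\ge0$. As $H(Q_0)=H(Q_1)$, strict convexity forces $Q_0=Q_1$. Thus $Q\to Q_1$ as $s\to0$.

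*Comparison with the data.* Let $\bar{\mathcal F}_j$ be generated by $\mathcal F_j$, $\mathbf Y'$, $W$ and the added noise. Then $\bar{\mathcal F}_m$ contains both $\mathcal F_m$ and $\mathcal G_m$. By the chain rule,
$$\sum_j\big(d_1(\bar{\mathcal F}_j)-d_1(\mathcal F_j)\big)\le\mathsf I(\mathbf Z;\mathbf Y',W\mid\mathbf Y)\le n\big(\eta+\tfrac12\operatorname{tr}h\big)\le csn,$$
where we sum over $m\le j\le m+\sqrt s\,n$. Monotonicity and (6) give
$$\limsup d_\theta(\bar{\mathcal F}_m)\le\limsup d_1(\bar{\mathcal F}_m)\le F'_+(\delta+\sqrt s)+c\sqrt s .$$

On the other hand, $d_1(\mathcal F_m)\to F'(\delta)$ by (6), and $d_\theta(\mathcal G_m)\to H(\theta Q)$ by Lemma 4. As $s\to0$, the upper bound above and $H(\theta Q)$ both tend to $F'(\delta)$. By Lemma 2, $\Pi_m$ and $\Pi(\mathcal G_m)$ are therefore both close to $\Pi(\bar{\mathcal F}_m)$ in $L^2$. With (10), this proves the stated approximation with $Q_1$ in place of $Q_*$.

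*Uniqueness.* The approximation implies $\mathbf Z^\top\Pi_m\mathbf Z/n\to Q_1^2$ in probability. The left side does not depend on the choice of $Q_1$, so the maximizer is unique. ∎

## 6 Technical Results

**Lemma 1 (Payaró & Palomar, 2009; Reeves, Pfister & Dytso, 2018).** *Let the random vector $V$ have finite fourth moments, and let $\xi$ be standard normal and independent of $(V,\mathcal F)$. For $S\succeq0$ put $\Gamma=\operatorname{Cov}(V\mid\mathcal F,S^{1/2}V+\xi)$. The function $S\mapsto\mathsf I(V;S^{1/2}V+\xi\mid\mathcal F)$ is concave, with continuous gradient $\frac12\mathbb E\Gamma$. Its second derivative in a direction $E$ is $-\frac12\mathbb E\operatorname{tr}(\Gamma E\Gamma E)$.*

**Lemma 2 (Information controls the projector).** *Let $\theta\in[\frac12,1]$. Let $\nu,\nu'$ be two mixtures of the laws $N(0,I-\theta P)$ over projectors $P$ of rank $K$, with mean projectors $\Pi,\Pi'$. Then $|\Pi-\Pi'|^2\le16(K+2)\,\mathrm{KL}(\nu\|\nu')$. In particular, if $\mathcal F\subset\mathcal F'$ and $d_\theta(\mathcal F')<\infty$, then*
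$$\mathbb E|\Pi(\mathcal F')-\Pi(\mathcal F)|^2\le16(K+2)\big(d_\theta(\mathcal F')-d_\theta(\mathcal F)\big).$$

*Proof.* Let $D=(\Pi-\Pi')/|\Pi-\Pi'|$ and $q(a)=a^\top Da-\operatorname{tr}D$. Under $N(0,I-\theta P)$, the variable $q$ has mean $-\theta\langle D,P\rangle$ and second moment at most $K+2$. By the Cauchy–Schwarz inequality,
$$\theta^2|\Pi-\Pi'|^2=\Big(\int q\,d(\nu-\nu')\Big)^2\le4(K+2)\int\big(\sqrt{d\nu}-\sqrt{d\nu'}\big)^2\le4(K+2)\,\mathrm{KL}(\nu\|\nu').$$
Finally, $d_\theta(\mathcal F')-d_\theta(\mathcal F)$ is the expected divergence between the two conditional laws of a new constraint. ∎

Call a link *regular* if $Y$ takes finitely many values and the functions $\pi(y|z)=\mathbb P(Y=y\mid Z=z)$ are Lipschitz and bounded away from $0$.

**Lemma 3 (Approximation of the link).** *Let Assumption 2 hold and let $\eta>0$.*

*(i) There is a response $Y'$ with a regular link, defined jointly with $(Z,Y)$, such that $\mathsf I(Z;Y\mid Y')+\mathsf I(Z;Y'\mid Y)\le\eta$.*

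*(ii) For some $l$, the density $\nu(z|y)\propto g_l(z,y)e^{-|z|^2/2}$ satisfies $\mathbb E\,\mathrm{KL}(\operatorname{law}(Z|Y)\,\|\,\nu(\cdot|Y))\le\eta$.*

*Proof.* Since $\mathsf I(Z;Y)<\infty$, the cell $Y''$ of $Y$ in a fine dyadic partition satisfies $\mathsf I(Z;Y\mid Y'')\le\eta/2$.

(i) Approximate the conditional probabilities of $Y''$ given $Z$ in $L^1$ by regular ones. Draw $Y'$ from $(Z,Y'')$ by maximal coupling. The sum in (i) is at most $\mathsf I(Z;Y\mid Y'')$ plus the conditional entropies of $Y'$ and $Y''$ given each other. These entropies are arbitrarily small by Fano's inequality.

(ii) The divergence equals $\mathsf I(Z;Y\mid Y'')+\mathbb E\,\mathrm{KL}(\operatorname{law}(Z|Y'')\,\|\,\nu)$ when $\nu$ depends on $y$ through its cell. In each cell of positive probability, $Z$ has a bounded density $\rho$ with respect to $N(0,I)$. Its dyadic averages $\rho_k$ converge to $\rho$ boundedly and almost everywhere. So the divergence from $\rho$ to the normalized version of $\rho_k+\eta/4$ has upper limit at most $\eta/4$. Round the values to rationals. ∎

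**Lemma 4 (Noisy constraints).** *Let the link be regular, $\theta\in[\frac12,1)$ and $h\succeq0$. Let $\mathcal G_j$ be generated by $\mathbf Y$, by $W=\mathbf Zh^{1/2}+\Xi$ with $\Xi$ standard normal, and by $j$ $\theta$-constraints. If $j/n\to t\in(0,1)$, then*
$$f_n\Big(\frac jn,h\Big):=\psi(h)+\frac1n\sum_{i<j}d_\theta(\mathcal G_i)\ \longrightarrow\ u(t,h):=\max_{0\preceq Q\preceq I}\Big\{tH(\theta Q)+\frac12\langle h,Q\rangle-\psi^*(Q)\Big\}.$$
*Suppose also that $h\succ0$ and that $u(t,\cdot)$ is differentiable at $h$. Then the maximizer is $Q=2\nabla_hu(t,h)$, and $M=\mathbb E[\mathbf Z\mid\mathcal G_j]$ satisfies*
$$\frac{M^\top M}n\xrightarrow{P}Q,\quad\frac{\mathbf Z^\top M}n\xrightarrow{P}Q,\quad\mathbb E\Big|\Pi(\mathcal G_j)-\frac{MM^\top}n\Big|^2\to0,\quad d_\theta(\mathcal G_j)\to H(\theta Q).\tag{10}$$

*Proof.* Write $H_\theta(Q)=H(\theta Q)$, and let $A$ have the constraints as rows. The quantity $nf_n$ is the expected divergence from the law of $(W,A)$ given $\mathbf Y$ to the standard normal law. Applying the chain rule with $A$ first gives
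$$f_n(t,h)=f_n(t,0)+\tfrac12\operatorname{tr}h-\tfrac1n\mathsf I(\mathbf Z;W\mid\mathbf Y,A).$$
By Lemma 1, $f_n$ is convex in $h$, with $2\nabla_hf_n=\mathbb EM^\top M/n$ between $0$ and $I$. Interpolated linearly in $t$, it is also convex in $t$, with slopes in $[0,H_\theta(I)]$.

Pass to a subsequence along which $f_n$ converges locally uniformly to some $f$. In Steps 1–3 we prove (10), with $Q=2\nabla_hf(t,h)$, at every $h\succ0$ where $f(t,\cdot)$ is differentiable. In Step 4 we show that $f=u$. We write $\mathbb E'$ for an average over independent draws $z,z^1,z^2,\dots$ from the law of $\mathbf Z$ given $\mathcal G_j$.

*Step 1: the conditional covariance is small.* Let $M_\sigma$ and $\Gamma_\sigma$ be the conditional mean and the $nK\times nK$ conditional covariance of $\mathbf Z$ when we also observe an independent $\sqrt\sigma\,\mathbf Z+\Xi'$. This amounts to replacing $h$ by $h+\sigma I$.

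By Lemma 1, $\int_0^\varepsilon\mathbb E|\Gamma_\sigma|^2d\sigma\le nK$. The law of total covariance gives $\mathbb E|\Gamma_0|\le\mathbb E|\Gamma_\sigma|+\mathbb E|M_\sigma-M|^2$. Averaging over $\sigma\le\varepsilon$,
$$\frac{\mathbb E|\Gamma_0|}n\le\sqrt{\frac K{\varepsilon n}}+2\operatorname{tr}\big(\nabla_hf_n(\tfrac jn,h+\varepsilon I)-\nabla_hf_n(\tfrac jn,h)\big).$$
Let $n\to\infty$ and then $\varepsilon\to0$. By convexity and the differentiability of $f(t,\cdot)$ at $h$, the right side vanishes.

Since $|\Gamma_0|\le\mathbb E'|z|^2$, we also have $|\Gamma_0|/n\to0$ in $L^2$. Together with $|P-\mathbf Z\mathbf Z^\top/n|=|I-\mathbf Z^\top\mathbf Z/n|$, this gives the third assertion of (10). It also shows that
$$(\mathbf Z-M)^\top W,\qquad(\mathbf Z-M)^\top M,\qquad z^{1\top}z^2-M^\top M\quad\text{are all }o_P(n).\tag{11}$$

*Step 2: $M^\top M/n$ converges.* Put $\kappa=\theta/(1-\theta)$. For a $K\times K$ matrix $b$, define
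$$\varphi(b)=\frac1n\log\int\exp\Big(-\frac\kappa2|AP_z|^2-\frac12|(\mathbf Z-z)b+\Xi|^2-\frac12|z|^2\Big)\prod_i\pi(Y_i|z_i)\,dz .$$
The integrand is proportional to the conditional density of $\mathbf Z$ when $W=\mathbf Zb+\Xi$. Moreover, $\mathbb E\varphi(b)=f_n(j/n,bb^\top)-\frac12|b|^2$, up to a term that does not depend on $b$.

We claim that $\operatorname{Var}\varphi(b)=O(1/n)$. Write $A=G\big(I-(1-\sqrt{1-\theta})P\big)$ with $G$ standard normal. Changing one $Y_i$ changes $n\varphi$ by $O(1)$. So the variance given $(\mathbf Z,G,\Xi)$ is $O(1/n)$, by the Efron–Stein inequality.

For fixed $\mathbf Y$, the gradient of $n\varphi$ in $(\mathbf Z,G,\Xi)$ has norm at most
$$c\Big(\|G\|+\frac{\|G\|^2}{s_{\min}(\mathbf Z)}+\mathbb E'|W-zb|\Big),$$
which is $O(\sqrt n)$ in $L^2$. When we average over $\mathbf Y$, differentiating the weights $\pi(y_i|Z_i)$ adds $O(1)$ to each row of the gradient. The Gaussian Poincaré inequality now proves the claim.

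In any unit direction $e$, the second derivative of $\varphi$ is at least $-\mathbb E'|\mathbf Z-z|^2/n$. This bound has mean at least $-2K$ for every $b$. So $\partial_e\varphi(b)$ lies between its backward and forward difference quotients of step $\varepsilon$, up to errors $O(\varepsilon)$ in $L^1$. Letting $n\to\infty$ and then $\varepsilon\to0$, we obtain $\nabla\varphi(b)\to(Q-I)b$ in probability at $b=h^{1/2}$.

Direct differentiation and (11) give
$$\nabla\varphi(b)=-\tfrac1n\mathbb E'(\mathbf Z-z)^\top(W-zb)=(M^\top M/n-I)b+o_P(1).$$
As $b$ is invertible, the first two assertions of (10) follow.

*Step 3: the value of one more constraint.* Let $\lambda$ be the density of $N(0,(1-\theta)I_K)$ with respect to $N(0,I_K)$. It is bounded and continuous. For an independent $a\sim N(0,I_n)$, we have
$$d_\theta(\mathcal G_j)=\mathbb E\rho\log\rho,\qquad\rho=\mathbb E'\lambda\big((z^\top z)^{-1/2}z^\top a\big).$$
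Each moment of $\rho$ is the mean of a bounded continuous function of the inner products of the frames $z^l(z^{l\top}z^l)^{-1/2}$. By (11) and Step 2, these tend to $Q$ for distinct draws.

Hence the bounded variable $\rho$ converges in law to $\mathbb E_\xi\lambda(Q^{1/2}\omega+(I-Q)^{1/2}\xi)$, where $\omega\sim N(0,I_K)$. As a function of $\omega$, this is the density of $N(0,I-\theta Q)$ with respect to $N(0,I)$. The divergence between these two laws is $H_\theta(Q)$, which completes (10). By convexity in $t$, at all the points considered we obtain
$$\partial_t^-f\le H_\theta(2\nabla_hf)\le\partial_t^+f.\tag{12}$$

*Step 4: $f=u$.* The Lipschitz function $f$ satisfies $\partial_tf=H_\theta(2\nabla_hf)$ almost everywhere. Fix $0\preceq Q\preceq I$ and put $r=2\nabla H_\theta(Q)\succeq0$. By convexity, $\partial_tf\ge H_\theta(Q)+\langle r,\nabla_hf-Q/2\rangle$ almost everywhere. Integrate along $s\mapsto(s,h+(t-s)r)$, first for almost every $h$ and then for all $h$ by continuity:
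$$f(t,h)\ge\psi(h+tr)+tH_\theta(Q)-\tfrac t2\langle r,Q\rangle\ge tH_\theta(Q)+\tfrac12\langle h,Q\rangle-\psi^*(Q).$$
Thus $f\ge u$.

For the converse, the formula for $u$ defines a convex Lipschitz function of all real $t$ and all symmetric $h$. It satisfies $\partial_tu=H_\theta(2\nabla_hu)$ almost everywhere. By Jensen's inequality, its mollification $u_\varepsilon$ at scale $\varepsilon$ satisfies $\partial_tu_\varepsilon\ge H_\theta(2\nabla_hu_\varepsilon)$.

Fix $T<1$ and a large constant $L$. Since $f-u_\varepsilon$ is bounded above, the function
$$f-u_\varepsilon+\varepsilon(\log\det h-\operatorname{tr}h)-L\varepsilon t$$
attains its maximum on $[0,T]\times\{h\succ0\}$. Suppose this happens at some $t>0$. There the convex function $f(t,\cdot)$ is touched from above by a smooth function. So it is differentiable, and $0\preceq\nabla_hf\preceq\nabla_hu_\varepsilon+\varepsilon I$. For small $\varepsilon$, (12) gives
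$$\partial_tu_\varepsilon+L\varepsilon\le\partial_t^-f\le H_\theta(2\nabla_hu_\varepsilon+2\varepsilon I)\le\partial_tu_\varepsilon+c\varepsilon,$$
which is impossible if $L>c$.

The maximum is therefore attained at $t=0$, where $f=u=\psi$, and it is at most $c\varepsilon$. Letting $\varepsilon\to0$ gives $f\le u$. Every subsequential limit equals $u$, and the lemma follows. ∎

**Lemma 5 (Removing the noise).** *Let the link be regular and let $A^\theta$ have $m$ $\theta$-constraints as rows. Under Assumption 1,*
$$\lim_{\theta\uparrow1}\limsup_{n\to\infty}\frac1n\big|\mathsf I(\mathcal E;\mathbf Y)-\mathsf I(A^\theta;\mathbf Y)\big|=0 .$$

*Proof.* Let $\mathcal E'=\ker A^\theta$ and $V=\mathbf Z(\mathbf Z^\top\mathbf Z)^{-1/2}$. Let $V'$ be the orthonormal polar factor of $P_{\mathcal E'}V$, and put $\mathbf Z'=V'(\mathbf Z^\top\mathbf Z)^{1/2}$.

Given $A^\theta$, the law of $V$ is invariant under the rotations of $\mathcal E'$, and $\mathbf Z^\top\mathbf Z$ is an independent Wishart matrix. So $V'$ is a uniform frame in $\mathcal E'$, and $(\mathcal E',\mathbf Z')$ has the law of $(\mathcal E,\mathbf Z)$. If $\mathbf Y'$ is drawn from $\mathbf Z'$ through the link, it follows that $\mathsf I(A^\theta;\mathbf Y')=\mathsf I(\mathcal E;\mathbf Y)$.

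The restriction of $A^\theta$ to $\mathbf Z^\perp$ is a standard normal $m\times(n-K)$ matrix. With probability tending to one, its smallest singular value is at least $(1-\sqrt\delta)\sqrt n/2$. Also $\mathbb E|A^\theta V|^2=(1-\theta)mK$. Since $V'$ is the frame closest to $P_{\mathcal E'}V$, with probability tending to one
$$|V'-V|\le2|V-P_{\mathcal E'}V|\le\frac{2|A^\theta V|}{s_{\min}(A^\theta)}\le c\sqrt{1-\theta}.$$
The link is Lipschitz, so $\mathbf Y$ and $\mathbf Y'$ can be coupled to differ in an expected proportion at most $c\sqrt{1-\theta}+o(1)$ of the rows. Fano's inequality, applied row by row, concludes. ∎

**Lemma 6 (A prior that hides the indices).** *Let $p/N$ converge in $(0,1)$. Let $OT$ be the QR decomposition of a standard normal $N\times p$ matrix, with column space $\mathcal E$. There is an independent random $p\times K$ matrix $\tilde B$ with $\tilde B^\top\tilde B=I$ such that $\mathbf Z=OT\tilde B$ satisfies $\mathsf I(O;\mathbf Z\mid\mathcal E)=o(N)$.*

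*Proof.* The matrices $O$ and $T$ are independent. The entries of $T$ are independent, with $T_{jj}^2\sim\chi^2_{N-j+1}$ and $T_{jl}\sim N(0,1)$ for $l>j$.

Let $\zeta=T\tilde B$ and $\sigma^2=N/p$. Let $\nu$ be the law of a $p\times K$ matrix with independent $N(0,\sigma^2)$ entries. The image of $\nu$ under $O$ depends only on $\mathcal E$, so $\mathsf I(O;\mathbf Z\mid\mathcal E)\le\mathrm{KL}(\operatorname{law}\zeta\,\|\,\nu)$.

Put $\tau=(1-N^{-1/4})\sigma^2$ and
$$\beta_j=\frac{\tau(N-p)}{(N-j)(N-j+1)},\qquad s_j=\sum_{j<l\le p}\beta_l=\frac{\tau(p-j)}{N-j}.$$
Then $(N-j+1)\beta_j+s_j=\tau$ and $s_K\le1-N^{-1/4}$.

For $j>K$, draw independent rows $\tilde B_j\sim N(0,\beta_jI_K)$. Write $S_j=\sum_{l>j}\tilde B_l\tilde B_l^\top$. For $j\ge K$ we have $S_j=s_jI+O(N^{-1/2})$ in every $L^r$, so the event $\Omega=\{S_K\preceq I\}$ has probability tending to one. Let the first $K$ rows form the matrix $(I-S_K)^{1/2}$ on $\Omega$, and let them vanish otherwise.

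Apply the chain rule from the last row of $\zeta$ upwards. By convexity, each term can only increase if we condition on more variables.

For $j>K$, condition on $T_{jj}$ and on the rows of $T$ and $\tilde B$ below $j$. Then $\zeta_j$ is centered normal with covariance $T_{jj}^2\beta_jI+S_j=\sigma^2I+O(N^{-1/4})$ in every $L^r$. The inverse of this covariance has bounded moments. So the expected divergence is $O(N^{-1/2})$.

For $j\le K$, condition also on the whole of $\tilde B$. Then $\zeta_j\sim N(T_{jj}\tilde B_j,S_j)$ with $S_j\succeq S_K$. The expected divergence is $O(1+N\,\mathbb E|\tilde B_j|^2)=O(N^{3/4})$.

The total divergence $\Delta$ is thus $o(N)$. Finally, condition on $\Omega$, so that $\tilde B^\top\tilde B=I$. The divergence becomes at most $(\Delta+\log2)/\mathbb P(\Omega)=o(N)$. ∎

## References

Aubin, B., Maillard, A., Barbier, J., Krzakala, F., Macris, N. & Zdeborová, L. (2018). The committee machine: computational to statistical gaps in learning a two-layers neural network. *NeurIPS* 31.

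Barbier, J., Krzakala, F., Macris, N., Miolane, L. & Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *Proc. Natl. Acad. Sci.*, 116, 5451–5460.

Bayati, M. & Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory*, 57, 764–785.

Bean, D., Bickel, P. J., El Karoui, N. & Yu, B. (2013). Optimal M-estimation in high-dimensional regression. *Proc. Natl. Acad. Sci.*, 110, 14563–14568.

Bondar, J. V. & Milnes, P. (1981). Amenability: a survey for statistical applications of Hunt–Stein and related conditions on groups. *Z. Wahrsch. Verw. Gebiete*, 57, 103–128.

Davis, D., Díaz, M. & Wang, K. (2021). Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.

Giri, N., Kiefer, J. & Stein, C. (1963). Minimax character of Hotelling's $T^2$ test in the simplest case. *Ann. Math. Statist.*, 34, 1524–1535.

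Huang, D., Tian, S. & Lin, Q. (2023). On the structural dimension of sliced inverse regression. arXiv:2305.04340.

Javanmard, A. & Montanari, A. (2013). State evolution for general approximate message passing algorithms, with applications to spatial coupling. *Inf. Inference*, 2, 115–144.

Li, K. C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.*, 86, 316–327.

Lin, Q., Li, X., Huang, D. & Liu, J. S. (2021). On the optimality of sliced inverse regression in high dimensions. *Ann. Statist.*, 49, 1–20.

Lin, Q., Zhao, Z. & Liu, J. S. (2018). On consistency and sparsity for sliced inverse regression in high dimensions. *Ann. Statist.*, 46, 580–610.

Loubes, J.-M., Marteau, C., Solís, M. & Da Veiga, S. (2011). Efficient estimation of conditional covariance matrices for dimension reduction. hal-00632576.

Ma, Y. & Zhu, L. (2013). Efficient estimation in sufficient dimension reduction. *Ann. Statist.*, 41, 250–268.

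Mourrat, J.-C. (2020). Hamilton–Jacobi equations for finite-rank matrix inference. *Ann. Appl. Probab.*, 30, 2234–2260.

Payaró, M. & Palomar, D. P. (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inform. Theory*, 55, 3613–3628.

Reeves, G. & Pfister, H. D. (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inform. Theory*, 65, 2252–2283.

Reeves, G., Pfister, H. D. & Dytso, A. (2018). Mutual information as a function of matrix SNR for linear Gaussian channels. *Proc. IEEE ISIT*.

Sawaya, K., Uematsu, Y. & Imaizumi, M. (2024). High-dimensional single-index models: link estimation and marginal inference. arXiv:2404.17812.

Schneider, R. & Weil, W. (2008). *Stochastic and Integral Geometry*. Springer.

Taheri, H., Pedarsani, R. & Thrampoulidis, C. (2020). Sharp asymptotics and optimal performance for inference in binary models. *Proc. AISTATS*.

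Troiani, E., Dandi, Y., Defilippis, L., Zdeborová, L., Loureiro, B. & Krzakala, F. (2024). Fundamental computational limits of weak learnability in high-dimensional multi-index models. arXiv:2405.15480.

Yang, Y. & Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 27, 1564–1599.
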